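# INNER SEMI-CONTINUITY OF AN IMPLICIT UNCERTAINTY SET AND THE LIMITS OF EXISTENCE IN WORST-CASE ROBUST HEAT TRANSFER CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case boundary control of a semilinear elliptic equation is considered in which the heat transfer coefficient is known up to a tolerance around a function of the resulting temperature. For locally Lipschitz models on bounded Lipschitz domains, with more than one admissible control, it is determined exactly when a robust control exists for all sources and all objectives of a standard class. The criterion is unique solvability of two extremal Robin problems, and it is equivalent to weak-strong inner semi-continuity of the uncertainty set for all sources. Beyond an explicit spectral threshold, existence fails on an open set of zone tracking problems. Any bounded open set of positive tolerances can be the set on which existence for all data fails. An example with a quadratic objective has no solution although all of its fixed point approximations do.

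## 1 Introduction

Heat transfer coefficients depend on the temperature, through laws which are only approximately known. Herzog and Schmidt [2012, Section 3.2] proposed the following worst-case model for this situation:

$$\min_{u\in U_{\rm ad}}\varphi(u),\qquad \varphi(u)=\sup_{p\in P_{\rm ad}(u)}\int_\Omega\phi(x,S(u,p))\,dx+\int_\Gamma\psi(x,u)\,ds. \tag{1.1}$$

Here $U_{\rm ad}=\{u\in L^\infty(\Gamma):u_a\le u\le u_b\}$, the temperature $y=S(u,p)$ solves

$$-\Delta y+d(x,y)=f\ \text{ in }\Omega,\qquad \partial_ny+p\,(y-u)=0\ \text{ on }\Gamma, \tag{1.2}$$

and the coefficient may deviate from a model $m$ by a tolerance $p_\delta$:

$$P_{\rm ad}(u)=\{p\in L^\infty(\Gamma):|p-m(x,S(u,p))|\le p_\delta,\ p\ge\varepsilon\}. \tag{1.3}$$

In their notation the source $f$ is part of $d$.

Their existence theory requires inner semi-continuity of $P_{\rm ad}$ along weakly convergent controls. Since $p$ enters (1.3) implicitly, they leave this property undecided. They pass to the sets

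$$P^{(k)}_{\rm ad}(u)=\{p:|p-p_k|\le p_\delta,\ p\ge\varepsilon\},\qquad p_k=m(x,S(u,p_{k-1})), \tag{1.4}$$

with a given $p_0$, and prove existence for $k\le2$ in dimensions two and three.

We determine how far their theorem extends to the set (1.3) itself. The answer depends on two *extremal equations*, in which the coefficient makes the heat flux as large or as small as possible at every point. By Theorem 2.9, problem (1.1) is solvable for all sources and objectives if and only if these two equations are uniquely solvable for all sources and controls, with one exceptional control for each equation. The same condition is equivalent to inner semi-continuity of (1.3) for all sources. In this sense the sufficient condition of Herzog and Schmidt is also necessary. Theorem 2.10 locates the threshold by means of two quadratic forms and shows that nonexistence beyond it persists under perturbations of the data.

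Section 3 contains applications. For spatially homogeneous models with linear $d$, the criterion is a monotonicity condition on four scalar functions, and the set of tolerances violating it can be any bounded open subset of $(0,\infty)$. Our general counterexamples penalize the distance of the state from a prescribed zone. For the usual quadratic objective we give one explicit counterexample. We do not characterize solvability for a single fixed source.

We know of no earlier existence or nonexistence result for (1.1)–(1.3). The closest work concerns elliptic inclusions whose relaxed one-sided Lipschitz constant is below the first Dirichlet eigenvalue, see Beyn and Rieger [2013] and Rieger and Weth [2015]. Coercivity of our two forms is the boundary analogue of their sufficient condition. The present results add necessity, decide the non-coercive borderline case, and recover the coefficient strongly along weakly convergent controls. Monotone iteration, sweeping arguments and one-sided continuity of maximal solutions are classical, see Amann [1976]. So is the principle that uniqueness for all data forces convexity; compare Pighin [2023] for its use in optimal control.

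The obstruction is visible in the scalar heat balance $p\,(y-u)=1$ with $|u|\le\frac14$ and $|p-m(y)|\le\frac9{10}$, where

$$m(\xi)=\begin{cases}2,&\xi\le4,\\ 12/(\xi+2),&4\le\xi\le10,\\ 1,&\xi\ge10.\end{cases} \tag{1.5}$$

The largest possible temperature is $u+\frac{10}{11}$ for $u<0$ and $u+10$ for $u\ge0$. Hence the worst case of $(y-2)^++u^2$ has infimum zero, which is not attained.

## 2 Solvability for All Data

We call a function $g(x,\xi)$ on $\Omega\times\mathbb R$ or $\Gamma\times\mathbb R$ *regular* if it is measurable in $x$, $g(\cdot,0)$ is bounded, and $g(x,\cdot)$ is Lipschitz on bounded intervals uniformly in $x$. The argument $x$ is usually omitted. The following assumption is in force throughout.

**Assumption 2.1.**

- (A1) $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain with boundary $\Gamma$.
- (A2) $u_a,u_b,p_\delta\in L^\infty(\Gamma)$ satisfy $u_a\le u_b$ and $p_\delta\ge0$. Moreover, $u_a<u_b$ on a set of positive measure.
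- (A3) $d$ and $m$ are regular, $d(x,\cdot)$ is nondecreasing, and $m\ge\varepsilon>0$.

These quantities form the model and are kept fixed. A *source* is any $f\in L^\infty(\Omega)$. An *objective* is any pair of regular functions $\phi,\psi$ with $\psi(x,\cdot)$ convex. The set $U_{\rm ad}$ carries the topology of $L^2(\Gamma)$.

**Definition 2.2** (see [Herzog and Schmidt, 2012, Definition 2.2]). *The map $P_{\rm ad}$ is **weakly-strongly inner semi-continuous** on $U_{\rm ad}$ if $U_{\rm ad}\ni u_n\rightharpoonup u$ and $\bar p\in P_{\rm ad}(u)$ imply $\operatorname{dist}_{L^2(\Gamma)}(\bar p,P_{\rm ad}(u_n))\to0$.*

All controls and coefficients will be uniformly bounded, so other exponents in $(1,\infty)$ give the same notion.

### 2.1. Sub- and Supersolutions

Let $V=H^1(\Omega)\cap C(\overline\Omega)$. We write $z\ll z'$ if $z<z'$ everywhere on $\overline\Omega$. The functional $v\mapsto\int_\Omega Fv+\int_\Gamma Hv$ is denoted by $[F,H]$, and $[F,0]$ by $F$. Functionals are ordered by testing with nonnegative $v\in H^1(\Omega)$.

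We need three facts about the linear problem

$$\int_\Omega(\nabla z\cdot\nabla v+c_0zv)+\int_\Gamma\beta zv=\langle\ell,v\rangle\quad\text{for all }v\in H^1(\Omega) \tag{2.1}$$

with bounded $c_0,\beta$. For $c_0=\beta=K>0$, its solution operator is denoted by $G_K$. This operator preserves order.

**(L1)** Let $q>N$, $W=W^{1,q'}(\Omega)$ and $\ell\in W^*$. Every solution $z\in H^1(\Omega)$ of (2.1) belongs to $V$. If the form is coercive, then $\|z\|_V\le C\|\ell\|_{W^*}$. See [Nittka, 2011, Theorem 3.14].

**(L2)** The map $W\to L^1(\Omega)\times L^1(\Gamma)$ is compact. Hence $(F,H)\mapsto G_K[F,H]$ takes weak-$*$ convergent sequences in $L^\infty$ to convergent sequences in $V$. In particular, a family in $V$ for which $z$, $\Delta z$ and $\partial_nz$ are uniformly bounded is relatively compact in $V$.

**(L3)** If $w=G_K\ell\in V$ with $\ell\ge0$, then $w=0$ or $w\gg0$. Indeed, $w\ge0$, and $w$ dominates the solution of $-\Delta z+(K+1)z=w$, $\partial_nz+Kz=0$. For a nonnegative, nonzero, bounded right hand side this solution is positive on $\overline\Omega$ by [Arendt et al., 2020, Corollary 4.6].

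For a regular flux $g$ on $\Gamma\times\mathbb R$, define

$$\langle A_gz,v\rangle=\int_\Omega\big(\nabla z\cdot\nabla v+d(z)v\big)-\int_\Gamma g(z)v,$$

$$E_g(z)=\int_\Omega\Big(\tfrac12|\nabla z|^2+\int_0^zd(\xi)\,d\xi\Big)-\int_\Gamma\int_0^zg(\xi)\,d\xi.$$

**Lemma 2.3.** *Let $A=A_g$, let $\ell=[F_0,H_0]$ with bounded $F_0,H_0$, and let $z,z_1,z_2\in V$ with $z_1\le z_2$.*

*(a) If $Az_1\le Az_2$, then $z_1=z_2$ or $z_1\ll z_2$.*

*(b) Suppose $Az_1\le\ell\le Az_2$. Then $Ay=\ell$ has a solution in $V$ between $z_1$ and $z_2$ which dominates all subsolutions in this order interval. It also has a solution in $V$ which minimizes $E_g-\ell$ over the interval.*

*(c) Suppose $Az\le\ell-[F,H]$ with bounded $F,H\ge0$, not both zero. Then there are $z'\in V$ and $\tau>0$ with $z'\gg z$ and $Az'\le\ell-[\tau,\tau]$.*

*Proof.* Let $K-1$ be a Lipschitz constant of $d$ and $g$ on an interval containing the values of $z_1$, $z_2$, $z$ and $z+1$.

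(a): We have $G_K^{-1}(z_2-z_1)\ge Az_2-Az_1\ge0$, so (L3) applies.

(b): Let $I=\{y\in H^1(\Omega):z_1\le y\le z_2\}$ and

$$Ty=y+G_K(\ell-Ay)=G_K\big(\ell+[Ky-d(y),Ky+g(y)]\big).$$

The map $T$ preserves order on $I$ and maps $I$ into a subset of $I\cap V$ which is relatively compact in $V$. Thus $T^nz_2$ decreases to a solution. Every subsolution $y\in I$ satisfies $y\le T^ny\le T^nz_2$.

The direct method gives a minimizer of $E_g-\ell$ on $I$. Let $\|\cdot\|_K$ be the energy norm of $G_K^{-1}$. The function $\frac12\|\cdot\|_K^2-E_g+\ell$ is convex on $I$, which gives

$$(E_g-\ell)(Ty)\le(E_g-\ell)(y)-\tfrac12\|Ty-y\|_K^2.$$

Hence the minimizer is a fixed point of $T$.

(c): Put $w=\lambda G_K[F,H]$, with $\lambda\in(0,1]$ so small that $w\le1$. Then $w\gg0$ by (L3), and $A(z+w)-Az\le[F,H]-[w,w]$. Take $z'=z+w$ and $\tau=\min w$. ☐

### 2.2. The Extremal Equations

Set $a=\max\{m-p_\delta,\varepsilon\}$ and $b=m+p_\delta$. The constraint in (1.3) reads $a(y)\le p\le b(y)$. The largest and smallest fluxes at temperature $\xi$ and control value $v$ are

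$$g_+(\xi,v)=\max_{a(\xi)\le p\le b(\xi)}p\,(v-\xi),\qquad g_-(\xi,v)=\min_{a(\xi)\le p\le b(\xi)}p\,(v-\xi).$$

Both increase in $v$ with slope at least $\varepsilon$. We write $A^u_\pm$ for the operators with fluxes $g_\pm(\xi,u)$, and $A^u_p$ for the operator with flux $p\,(u-\xi)$. The extremal equations are $A^u_\pm y=f$.

The substitution $(y,u,f)\mapsto(-y,-u,-f)$ produces a model of the same type. It interchanges the two extremal equations and the two control bounds. We therefore prove statements for the sign $+$ only.

Let $w_0\ge0$ solve $-\Delta w_0=1$, $\partial_nw_0+\varepsilon w_0=0$, and put

$$B_M=M(1+w_0),\qquad M_f=1+\max\{\|u_a\|_\infty,\|u_b\|_\infty,\|f-d(\cdot,0)\|_\infty\}.$$

For $M\ge M_f$ and $u\in U_{\rm ad}$, direct substitution gives

$$\begin{aligned}A_gB_M&\ge f+[1,\varepsilon]&&\text{if }g(B_M)\le\varepsilon(u-B_M),\\ A_g(-B_M)&\le f-[1,\varepsilon]&&\text{if }g(-B_M)\ge\varepsilon(u+B_M).\end{aligned} \tag{2.2}$$

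This applies to $A^u_\pm$ and to $A^u_p$ with $p\ge\varepsilon$. The latter operator satisfies the comparison principle, as one sees by testing with the positive part of a difference. Hence $S(u,p)\in V$ is well defined and $|S(u,p)|\le B_{M_f}$.

Let $Y(u,f)=\{S(u,p):p\in P_{\rm ad}(u)\}$ be the set of possible states. Every solution of an extremal equation belongs to $Y(u,f)$, and every $y\in Y(u,f)$ satisfies $A^u_+y\le f$.

**Lemma 2.4.** *Let $u,u_n\in U_{\rm ad}$ and let $f_n\to f$ in $L^\infty(\Omega)$.*

*(a) The set $Y(u,f)$ has a greatest element $\overline y(u,f)$. It solves $A^u_+y=f$ and dominates every $z\in V$ with $A^u_+z\le f$. In particular, it is nondecreasing in $u$ and $f$.*

*(b) If $u_n\to u$ and $y_n\in Y(u_n,f_n)$, then a subsequence of $\{y_n\}$ converges in $V$ to an element of $Y(u,f)$.*

*(c) Suppose $u_n\rightharpoonup u$. Let $z\in V$ and $p$ satisfy $a(z)\le p\le b(z)$ and $A^u_pz\le f-[\tau,\tau]$ with $\tau>0$. Then there are $z_n\to z$ in $V$ and $p_n\to p$ in $L^\infty(\Gamma)$ such that $a(z_n)\le p_n\le b(z_n)$ and $A^{u_n}_{p_n}z_n\le f_n$ for large $n$.*

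*Proof.* (a): Apply Lemma 2.3 (b) between $-B_M$ and $B_M$. The greatest solution does not depend on $M\ge M_f$, and any given $z$ lies in this interval for large $M$.

(b): The states and their coefficients $p_n$ are uniformly bounded. By (L2), a subsequence satisfies $y_n\to y$ in $V$ and $p_n\rightharpoonup p$ weakly-$*$. The equation and the inequalities $a(y_n)\le p_n\le b(y_n)$ pass to the limit.

(c): By (L2), $v_n=G_1[0,p(u_n-u)]\to0$ in $V$. Let $z_n=z+v_n$ and let $p_n$ be the pointwise projection of $p$ onto $[a(z_n),b(z_n)]$. Then $p_n\to p$ uniformly, and

$$A^{u_n}_{p_n}z_n-A^u_pz=\big[d(z_n)-d(z)-v_n,\ (p_n-1)v_n+(p-p_n)(u_n-z)\big].$$

Both components tend to zero uniformly. ☐

**Definition 2.5.** *The model satisfies **condition (U)** if, for every source $f$,*

- *$A^u_+y=f$ has only one solution in $V$ for each $u\in U_{\rm ad}\setminus\{u_a\}$, and*
- *$A^u_-y=f$ has only one solution in $V$ for each $u\in U_{\rm ad}\setminus\{u_b\}$.*

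To relate (U) to a spectral condition, we introduce the extreme slopes

$$c(x)=\inf_{\xi\ne\xi'}\frac{d(x,\xi)-d(x,\xi')}{\xi-\xi'},\qquad \mu_\pm(x)=\sup_{\substack{\xi\ne\xi'\\ u_a(x)\le v\le u_b(x)}}\frac{g_\pm(x,\xi,v)-g_\pm(x,\xi',v)}{\xi-\xi'}.$$

The function $c$ is bounded and nonnegative. The functions $\mu_\pm$ are bounded below and may take the value $+\infty$. For $w\in V$ put

$$Q_\pm(w)=\int_\Omega\big(|\nabla w|^2+c\,w^2\big)-\int_\Gamma\mu_\pm w^2\in[-\infty,\infty).$$

Then, for all $z,w\in V$ and $u\in U_{\rm ad}$,

$$\langle A^u_\pm(z+w)-A^u_\pm z,w\rangle\ge Q_\pm(w). \tag{2.3}$$

**Lemma 2.6.** *Suppose $Q_+(w)<0$ for some $w\in V$. Then there is $u\in U_{\rm ad}\setminus\{u_a\}$ with the following property. For every sufficiently small $\kappa\ge0$, there is a source $f$ for which $A^u_+z+\kappa z=f$ has two solutions $z_0\ll z_1$. In particular, (U) implies $Q_\pm\ge0$ on $V$.*

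*Proof.* *Step 1: $A^u_+$ is not monotone for some $u\ne u_a$.* For $0<t\le1$ define, pointwise in $x$,

$$c_t=\inf_\xi\frac{d(\xi+tw)-d(\xi)}t\,w,\qquad \mu_t=\sup_{\xi,\ u_a\le v\le u_b}\frac{g_+(\xi+tw,v)-g_+(\xi,v)}t\,w.$$

The supremum of the difference quotients of a locally Lipschitz function equals the essential supremum of its derivative, and likewise for infima. Hence $c_t\to cw^2$ and $\mu_t\to\mu_+w^2$ pointwise as $t\to0$. Taking $\xi=0$ shows $0\le c_t\le C$ and $\mu_t\ge-C$. By dominated convergence and Fatou's lemma, we can fix $t$ with

$$\int_\Omega\big(|\nabla w|^2+c_t\big)-\int_\Gamma\mu_t<0.$$

The infimum and supremum may be restricted to $\xi\in\mathbb Q$ and $v=u_a+\theta(u_b-u_a)$ with $\theta\in\mathbb Q\cap(0,1]$. By monotone convergence, finitely many of these values suffice to preserve the strict inequality. Selecting the best of them at each point gives a bounded measurable $z$ on $\overline\Omega$ and a control $u\ne u_a$ with

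$$\int_\Omega\Big(|\nabla w|^2+\frac{d(z+tw)-d(z)}t\,w\Big)-\int_\Gamma\frac{g_+(z+tw,u)-g_+(z,u)}t\,w<0.$$

The function $z$ is the limit, almost everywhere for the measure $dx+ds$ on $\overline\Omega$, of a uniformly bounded sequence of smooth functions. We may therefore take $z\in V$. The inequality then says that $\langle A^u_+(z+tw)-A^u_+z,tw\rangle<0$.

*Step 2: Uniqueness for all sources implies monotonicity.* For small $\kappa\ge0$, the operator $\tilde A=A^u_+ +\kappa$ is still not monotone. It is the extremal operator of the model with nonlinearity $d(\xi)+\kappa\xi$. Let $\tilde E$ be its energy, and suppose that $\tilde Az=f$ is uniquely solvable for every source.

By (2.2) and Lemma 2.3 (b), the solution minimizes $\tilde E-f$ between $-B_M$ and $B_M$ for all large $M$, and hence on $V$. Thus

$$\tilde E(z')\ge\tilde E(z)+\langle\tilde Az,z'-z\rangle\quad\text{for all }z'\in V, \tag{2.4}$$

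provided that $\tilde Az\in L^\infty(\Omega)$.

Now let $z\in V$ be arbitrary and put $M=\|u\|_\infty+\|z\|_\infty+\|d(\cdot,0)\|_\infty$. For $k\ge1$, the constants $-M$ and $M$ are a sub- and a supersolution of $\tilde Ay+ky=kz$. Lemma 2.3 (b) yields a solution $y_k$ with $|y_k|\le M$ and

$$\tilde E(y_k)+\tfrac k2\|y_k-z\|^2_{L^2(\Omega)}\le\tilde E(z).$$

It follows that $y_k\rightharpoonup z$ in $H^1(\Omega)$. The lower order terms of $\tilde E$ converge, so $\limsup\|\nabla y_k\|_{L^2}\le\|\nabla z\|_{L^2}$, and the convergence is strong. Since $\tilde Ay_k\in L^\infty(\Omega)$, inequality (2.4) holds at $y_k$, and in the limit it holds at $z$.

Adding (2.4) to the same inequality with $z$ and $z'$ interchanged shows that $\tilde A$ is monotone, a contradiction. So for some source there is a solution $z_0$ different from the greatest solution $z_1$. Lemma 2.3 (a) gives $z_0\ll z_1$. ☐

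### 2.3. Barriers and Jumps

Under (U), every possible state is approximated from below by strict subsolutions whose coefficients are admissible and close to the given one.

**Lemma 2.7.** *Assume (U). Let $u\in U_{\rm ad}\setminus\{u_a\}$, $\bar p\in P_{\rm ad}(u)$, $y=S(u,\bar p)$ and $\eta>0$. Then there are $z\in V$, $p\in L^\infty(\Gamma)$ and $\tau>0$ such that*

$$y-\eta\le z\ll y,\quad a(z)\le p\le b(z),\quad \|p-\bar p\|_{L^1(\Gamma)}\le\eta,\quad A^u_pz\le f-[\tau,\tau].$$

*Proof.* Fix $\kappa>0$ with $2\kappa|\Gamma|<\eta$, and set

$$r=g_+(y,u)-\bar p\,(u-y)\ge0,\qquad Z=\{x\in\Gamma:u=y,\ \bar p+2\kappa\le b(y)\}.$$

Note that $r=0$ where $u=y$. Consider the regular flux

$$\tilde g(x,\xi)=\begin{cases}g_+(\xi,u)-r\,(1+\xi-y),&x\notin Z,\\ (\bar p+\kappa)(u-\xi),&x\in Z.\end{cases}$$

We have $\tilde g(y)=\bar p\,(u-y)$, and therefore $A_{\tilde g}y=f$.

*Step 1: There is no other solution $z\le y$.* Otherwise $w=y-z\gg0$ by Lemma 2.3 (a). On $Z$, the right derivative of $g_+(\cdot,u)$ at $\xi=u=y$ equals $-a(y)$, so $\mu_+\ge-a(y)\ge-\bar p$ there. Consequently,

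$$0=\langle A_{\tilde g}y-A_{\tilde g}z,w\rangle\ge Q_+(w)+\int_\Gamma r\,w^2+\kappa\int_Zw^2.$$

Since $Q_+(w)\ge0$ by Lemma 2.6, we get $r=0$ and $|Z|=0$. But then $A_{\tilde g}=A^u_+$, and the two solutions contradict (U).

*Step 2: Perturbation.* Choose $M\ge M_f$ with $-B_M\le y-1$. The second line of (2.2) applies to $\tilde g$. For $0<\tau\le\min\{1,\varepsilon\}$, Lemma 2.3 gives $z_\tau$ with

$$A_{\tilde g}z_\tau=f-[\tau,\tau],\qquad -B_M\le z_\tau\ll y.$$

By (L2) and Step 1, $z_\tau\to y$ in $V$ as $\tau\to0$. For small $\tau$ we have $z_\tau\ge y-1$ and $|b(z_\tau)-b(y)|\le\kappa$, and hence $\tilde g(z_\tau)\le g_+(z_\tau,u)$.

Where $u\ne z_\tau$, let $p_\tau$ be the projection of $\tilde g(z_\tau)/(u-z_\tau)$ onto $[a(z_\tau),b(z_\tau)]$. Elsewhere put $p_\tau=a(z_\tau)$. Then $p_\tau(u-z_\tau)$ is the projection of $\tilde g(z_\tau)$ onto $[g_-(z_\tau,u),g_+(z_\tau,u)]$, so it is at least $\tilde g(z_\tau)$. This shows $A^u_{p_\tau}z_\tau\le f-[\tau,\tau]$.

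As $\tau\to0$, the function $p_\tau$ tends pointwise to $\bar p$ on $\{u\ne y\}$, to $\bar p+\kappa$ on $Z$, and to $b(y)\in[\bar p,\bar p+2\kappa)$ on the rest of $\Gamma$. By dominated convergence, $(z_\tau,p_\tau)$ has all the required properties for small $\tau$. ☐

Conversely, a failure of the comparison principle produces a jump of the greatest state.

**Lemma 2.8.** *Let $u^*\in U_{\rm ad}\setminus\{u_a\}$, let $f_0$ be a source, and let $\hat z\in V$ satisfy $A^{u^*}_+\hat z\ge f_0$ and $\overline y(u^*,f_0)\not\le\hat z$. Then there is a source $f^*\le f_0$ such that*

$$\overline y(u^*,f^*)\not\le\hat z,\qquad \overline y(u,f^*)\ll\hat z\quad\text{for all }u\in U_{\rm ad}\text{ with }u\le u^*,\ u\ne u^*.$$

*Proof.* Write $A=A^{u^*}_+$ and $y_t=\overline y(u^*,f_0+t)$ for $t\le0$. We test $Ay_t-A\hat z\le t$ with $v=(y_t-\hat z)^+$. Where $v>0$ we have $\hat z<y_t\le y_0$. The trace inequality therefore gives, with constants independent of $t$,

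$$\int_\Omega|\nabla v|^2\le t\int_\Omega v+L\int_\Gamma v^2\le t\int_\Omega v+\int_\Omega|\nabla v|^2+C\int_\Omega v^2.$$

Thus $0\le(t+C\|y_0-\hat z\|_\infty)\int_\Omega v$, and $y_t\le\hat z$ for sufficiently negative $t$.

Let $t^*=\sup\{t\le0:y_t\le\hat z\}$ and $f^*=f_0+t^*$. By monotonicity, $y_t\le\hat z$ for all $t<t^*$. Suppose that $y_{t^*}\le\hat z$. Then $t^*<0$, and $y_{t^*}\ll\hat z$ by Lemma 2.3 (a). Lemma 2.4 (a) and (b) give $y_t\to y_{t^*}$ uniformly as $t\downarrow t^*$. This contradicts the definition of $t^*$ and proves the first assertion.

Now let $u\le u^*$, $u\ne u^*$ and $y=\overline y(u,f^*)$. Then $Ay\le f^*-[0,\varepsilon(u^*-u)]$. Lemma 2.3 (c) provides $z'\gg y$ and $\tau>0$ with $Az'\le f^*-\tau$. Hence $y\ll z'\le y_{t^*-\tau}\le\hat z$. ☐

### 2.4. The Characterization

The counterexamples use the *zone tracking* objective

$$\tfrac12\|(y-y_b)^+\|^2_{L^2(\Omega)}+\tfrac12\|(y_a-y)^+\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u-u_d\|^2_{L^2(\Gamma)}. \tag{2.5}$$

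The data of the resulting problem are

$$D=(f,y_a,y_b,u_d,\alpha)\in\mathcal D:=L^\infty(\Omega)\times C(\overline\Omega)^2\times L^\infty(\Gamma)\times(0,\infty).$$

**Theorem 2.9** (Characterization of Solvability for All Data). *Under Assumption 2.1, the following are equivalent.*

*(a) Condition (U) holds.*

*(b) For every source, the map (1.3) is weakly-strongly inner semi-continuous on $U_{\rm ad}$.*

*(c) Problem (1.1) has a solution for every source and every objective.*

*(d) Problem (1.1) with objective (2.5) has a solution for every $D\in\mathcal D$.*

*Proof.* (a) ⇒ (b): Let $u_n\rightharpoonup u$, $\bar p\in P_{\rm ad}(u)$, $y=S(u,\bar p)$ and $0<\eta\le1$. For large $n$ we construct $z_n^-\in V$ and $p_n^-$ with

$$y-2\eta\le z_n^-\le y,\quad a(z_n^-)\le p_n^-\le b(z_n^-),\quad\|p_n^--\bar p\|_{L^1}\le2\eta,\quad A^{u_n}_{p_n^-}z_n^-\le f.$$

*Case I: $u\ne u_a$.* Combine Lemma 2.7 with Lemma 2.4 (c). In this case $z_n^-\ll y$ for large $n$.

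*Case II: $u=u_a$.* Since $u_n\ge u$, we can take $z_n^-=y$ and $p_n^-=\bar p$.

By symmetry there are supersolutions $z_n^+$ with $y\le z_n^+\le y+2\eta$, and coefficients $p_n^+$ with the corresponding properties. They satisfy $z_n^+\gg y$ unless $u=u_b$. Because $u_a\ne u_b$, we always have $z_n^-\ll z_n^+$.

Let $\pi_n(x,\xi)$ be the projection of

$$p_n^-+\frac{\xi-z_n^-}{z_n^+-z_n^-}\,(p_n^+-p_n^-)$$

onto $[a(\xi),b(\xi)]$. The flux $\pi_n(\xi)(u_n-\xi)$ is regular, and $\pi_n(z_n^\pm)=p_n^\pm$. Lemma 2.3 (b) gives a solution $y_n$ for this flux between $z_n^-$ and $z_n^+$. Then $p_n=\pi_n(y_n)$ belongs to $P_{\rm ad}(u_n)$. With a local Lipschitz constant $L$ of $m$, independent of $n$ and $\eta$,

$$|p_n-\bar p|\le|p_n^--\bar p|+|p_n^+-\bar p|+L\,|y_n-y|.$$

Hence $\|p_n-\bar p\|_{L^1}\le(4+2L|\Gamma|)\eta$. As $\eta$ is arbitrary and the coefficients are uniformly bounded, (b) follows.

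(b) ⇒ (c): This is the argument of [Herzog and Schmidt, 2012, Theorem 2.5 (a)]. Let $J(u,p)$ denote the expression under the supremum in (1.1). The function $\varphi$ is bounded, and there is a minimizing sequence $u_n\rightharpoonup u\in U_{\rm ad}$. Given $p\in P_{\rm ad}(u)$, choose $p_n\in P_{\rm ad}(u_n)$ with $p_n\to p$. By (L2) and uniqueness in (1.2), $S(u_n,p_n)\to S(u,p)$ in $V$. Convexity of $\psi$ gives

$$J(u,p)\le\liminf J(u_n,p_n)\le\inf\varphi.$$

Taking the supremum over $p$ shows that $u$ is optimal.

(c) ⇒ (d) is immediate.

(d) ⇒ (a): Suppose (U) fails, say for the sign $+$. Then, for some $u^*\ne u_a$ and some source $f_0$, the equation $A^{u^*}_+y=f_0$ has a solution $\hat z\ne\overline y(u^*,f_0)$. Take $f^*$ from Lemma 2.8, choose any $\alpha^*>0$, and set

$$D^*=\big(f^*,\ -B_{M_{f^*}+1}-1,\ \hat z,\ u^*,\ \alpha^*\big). \tag{2.6}$$

For all data near $D^*$, the second term in (2.5) vanishes on all possible states. Hence

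$$\varphi_D(u)=\tfrac12\|(\overline y(u,f)-y_b)^+\|^2+\tfrac\alpha2\|u-u_d\|^2. \tag{2.7}$$

By Lemma 2.8, $\varphi_{D^*}>0$ on $U_{\rm ad}$, whereas $\varphi_{D^*}(u^*+\theta(u_a-u^*))\to0$ as $\theta\downarrow0$. The infimum is not attained. ☐

**Theorem 2.10** (Spectral Threshold and Stable Nonexistence). *Let Assumption 2.1 hold.*

*(a) If $Q_+$ and $Q_-$ are positive on $V\setminus\{0\}$, then (1.1) has a solution for every source and every objective.*

*(b) If $Q_+$ or $Q_-$ takes a negative value, then (1.1) with objective (2.5) has no solution for all $D$ in a nonempty open subset of $\mathcal D$.*

*Proof.* (a): Inequality (2.3) implies (U), so Theorem 2.9 applies.

(b): Suppose $Q_+$ takes a negative value. Apply Lemma 2.6 with some $\kappa>0$, call the resulting control $u^*$, and write $A=A^{u^*}_+$. With $\hat z=z_0$ and $f_0=Az_1\in L^\infty(\Omega)$, we have

$$A\hat z=f_0+\kappa(z_1-z_0),\qquad\overline y(u^*,f_0)\ge z_1\gg\hat z. \tag{2.8}$$

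So Lemma 2.8 applies, and we define $D^*$ by (2.6). Call a pair $(u,D)$ *safe* if $\overline y(u,f)\ll y_b$. By Lemma 2.4 (b), the safe pairs form an open subset of $U_{\rm ad}\times\mathcal D$.

*Step 1: For $D$ in an open neighborhood $\mathcal N$ of $D^*$, every minimizer is safe.* Otherwise there are $D_n\to D^*$ with unsafe minimizers $u_n$. For any admissible $u\le u^*$ with $u\ne u^*$, the pair $(u,D_n)$ is safe for large $n$. Hence

$$\limsup\varphi_{D_n}(u_n)\le\tfrac{\alpha^*}2\|u-u^*\|^2.$$

Letting $u\to u^*$ shows $\varphi_{D_n}(u_n)\to0$, and thus $u_n\to u^*$ by (2.7). A subsequence of $\overline y(u_n,f_n)$ converges uniformly to some $y\in Y(u^*,f^*)$. This limit satisfies $y\le\hat z$ by (2.7), and it touches $\hat z$ because the pairs are unsafe. Since $Ay\le f^*\le f_0$, this contradicts (2.8) and Lemma 2.3 (a).

We shrink $\mathcal N$ so that (2.7) holds there. A safe minimizer is then a local minimizer of $\|u-u_d\|^2$ on $U_{\rm ad}$. It therefore equals the projection $\Pi u_d$ of $u_d$ onto $U_{\rm ad}$.

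*Step 2: The projection is unsafe on an open subset of $\mathcal N$.* Let $D'$ arise from $D^*$ by replacing $f^*$ with $f^*+t$, where $t>0$ is so small that $D'\in\mathcal N$. Put $y^*=\overline y(u^*,f^*)$. Lemma 2.3 (c) gives $z\gg y^*$ and $\tau>0$ with $Az\le f^*+t-[\tau,\tau]$.

Let $D_n\to D'$ and $u_n=\Pi u_{d,n}$, so that $u_n\to u^*$. Apply Lemma 2.4 (c) with a coefficient attaining $g_+(z,u^*)$. We obtain $z_n\to z$ with $A^{u_n}_+z_n\le f_n$. Hence $\overline y(u_n,f_n)\ge z_n\ge y^*$ for large $n$. As $y^*>\hat z$ at some point, $(u_n,D_n)$ is unsafe for large $n$.

By Step 1, no minimizer exists for data in a neighborhood of $D'$. ☐

## 3 Application to Heat Transfer Models

In the three applications below, $d(x,\xi)=c(x)\,\xi$ with $0\le c\in L^\infty(\Omega)$, and $p_\delta\equiv\delta$ and $u_a<u_b$ are constants. Let

$$\sigma=\min\Big\{\int_\Omega\big(|\nabla w|^2+c\,w^2\big):w\in H^1(\Omega),\ \int_\Gamma w^2=1\Big\}\ge0$$

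be the first Steklov eigenvalue. A minimizer $e$ solves $-\Delta e+ce=0$, $\partial_ne=\sigma e$, and belongs to $V$ by (L1). We call a model *always solvable* if it has the equivalent properties of Theorem 2.9. We call it *stably unsolvable* if the conclusion of Theorem 2.10 (b) holds.

### 3.1. Homogeneous Models

Suppose $m$ does not depend on $x$, and put $h_\pm(\xi,v)=\sigma\xi-g_\pm(\xi,v)$.

**Theorem 3.1.** *Such a model is always solvable if and only if*

- *$h_+(\cdot,u_b)$ and $h_-(\cdot,u_a)$ are strictly increasing, and*
- *$h_+(\cdot,u_a)$ and $h_-(\cdot,u_b)$ are nondecreasing.*

*If one of these four functions fails to be nondecreasing, the model is stably unsolvable.*

*Proof.* To show sufficiency, let $u_a<v<u_b$. For almost every $\xi>v$,

$$\partial_\xi h_+(\xi,v)=\sigma+a(\xi)+a'(\xi)(\xi-v).$$

This expression is affine in $v$, nonnegative at $v=u_a$ and positive at $v=\xi$. So it is positive. For $\xi<v$ the same argument applies with $b$ and $u_b$. Thus $h_+(\cdot,v)$ is strictly increasing for all $v\in(u_a,u_b]$.

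If $A^u_+y=f$ had several solutions for some $u\ne u_a$, two of them would satisfy $w=z_1-z_0\gg0$. This is impossible, since

$$0=\langle A^u_+z_1-A^u_+z_0,w\rangle\ge\int_\Gamma\big(h_+(z_1,u)-h_+(z_0,u)\big)w>0.$$

Together with the symmetric statement, this proves (U).

Conversely, suppose $h_+(\cdot,u_a)$ or $h_+(\cdot,u_b)$ is not nondecreasing. Then the constant $\mu_+$ exceeds $\sigma$, so $Q_+(e)<0$ and Theorem 2.10 (b) applies.

It remains to treat the case in which $h_+(\cdot,u_b)$ is constant near some $\xi_0$. Then $g_+(\xi,u_b)=g_0+\sigma(\xi-\xi_0)$ near $\xi_0$, with a constant $g_0$. Fix $K$ so large that the problem

$$-\Delta\zeta+K\zeta=F,\qquad\partial_n\zeta-\sigma\zeta=g_0$$

is coercive. The space $L^\infty(\Omega)$ is dense in $W^*$, because $W$ is reflexive and only $0\in W$ annihilates $L^\infty(\Omega)$. We can thus choose a bounded $F$ for which $\|[F,g_0]\|_{W^*}$ is arbitrarily small. By (L1), $\|\zeta\|_\infty$ is then small as well. For small $|t|$, all the functions $\xi_0+\zeta+te$ solve $A^{u_b}_+y=f$ with the same bounded source. Hence (U) fails. The sign $-$ is symmetric. ☐

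**Corollary 3.2.** *For a homogeneous model with $0\le\delta\le\inf m-\varepsilon$, put*

$$\delta^*=\sigma+\operatorname*{ess\,inf}_{\xi\in\mathbb R}\ \min_{v\in\{u_a,u_b\}}\big(m(\xi)+m'(\xi)(\xi-v)\big).$$

*The model is always solvable if $\delta<\delta^*$ and stably unsolvable if $\delta>\delta^*$.*

*Proof.* Almost everywhere, the smaller of the two slopes $\partial_\xi h_\pm(\xi,v)$ equals $\sigma-\delta+m(\xi)+m'(\xi)(\xi-v)$. ☐

Once the bound $p\ge\varepsilon$ becomes active, there need not be a single critical tolerance.

**Theorem 3.3.** *Let $\Omega$, $c$ and $\varepsilon$ be given, let $u_a=0$ and $u_b=1$, and let $O\subset(0,\infty)$ be bounded and open. There is a bounded, nonincreasing Lipschitz function $m\ge\varepsilon$ such that the model is stably unsolvable for $\delta\in O$ and always solvable for $\delta\in[0,\infty)\setminus O$.*

For instance, the tolerances in $[0,1]$ for which the model is always solvable can form the Cantor set.

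*Proof.* Choose $R>0$ with $O\subset(0,R)$ and put $\rho=\frac12\operatorname{dist}(\cdot,\mathbb R\setminus O)$. We set $m=\varepsilon+\nu$, where $\nu=R$ on $(-\infty,1]$ and

$$\xi\,\nu'(\xi)=-\big(\sigma+\varepsilon+\rho(\nu(\xi))\big)$$

for $\xi>1$, until $\nu$ reaches zero at a finite point $\xi_1$. Beyond $\xi_1$ we put $\nu=0$.

Outside $[1,\xi_1]$ all slopes of $h_\pm$ are positive. So is the slope of $h_+$ where $\nu<\delta$. On $(1,\xi_1)$ we have

$$\partial_\xi h_-=\nu+\delta-\rho(\nu)+|\nu'|\,v,$$

which is positive because $\rho(\nu)\le\nu/2$. On the part of $(1,\xi_1)$ where $\nu>\delta$,

$$\partial_\xi h_+=\nu-\delta-\rho(\nu)+|\nu'|\,v.$$

If $\delta\notin O$, then $\rho(\nu)\le(\nu-\delta)/2$ and this slope is positive. If $\delta\in O$, it is negative for $v=0$ and $\nu$ slightly above $\delta$. Theorem 3.1 completes the proof. ☐

**Remark 3.4.** *The exceptional controls in (U) matter. Let $\delta>0$, and let $m\ge\delta+\varepsilon$ be constant on each side of a nondegenerate compact interval $I\subset(u_b,\infty)$ and such that $h_+(\cdot,u_a)$ is constant on $I$. The other three functions in Theorem 3.1 are then strictly increasing, so the model is always solvable. Nevertheless, the last part of that proof shows that $A^{u_a}_+y=f$ has a continuum of solutions for some source.*

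### 3.2. An Admissible Law with Several States

One might try to remove the implicit constraint by substituting $p=(1-\theta)a(y)+\theta b(y)$, where the new uncertainty $\theta(x)\in[0,1]$ is independent of $u$. This reduces (1.1) to a problem with a fixed uncertainty set if each of the resulting equations has a unique solution. Condition (U) is strictly weaker than that requirement.

**Proposition 3.5.** *On every domain satisfying (A1) there is an always solvable model for which the admissible law $p=a(x,y)$ has two states for some control and source.*

*Proof.* Take $c=1$, so that $\sigma>0$. Put $\delta=\sigma/2$ and $u_b=-u_a=1$. For $\lambda\ge\sigma$ let

$$m_1(\xi)=\delta+\frac{3\varepsilon+\lambda(2-\xi)}{\xi+1}\quad\text{on }[1,2],$$

extended continuously by constants. Split $\Gamma$ into two sets $\Gamma_1,\Gamma_2$ of positive measure. Set $m(x,\xi)=m_1(\xi)$ on $\Gamma_1$ and $m(x,\xi)=m_1(-\xi)$ on $\Gamma_2$. Differentiation gives $(\mu_+,\mu_-)=(\lambda,\lambda-\sigma)$ on $\Gamma_1$, and the reversed pair on $\Gamma_2$. Hence

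$$Q_+(w)=\|w\|_{H^1}^2-\sigma\int_{\Gamma_1}w^2-(\lambda-\sigma)\int_\Gamma w^2,$$

and $Q_-$ is the same with $\Gamma_2$ in place of $\Gamma_1$.

The minimum of $\|w\|^2_{H^1}$ subject to $\int_{\Gamma_i}w^2=1$ exceeds $\sigma$. Otherwise a nonnegative minimizer would be a Steklov eigenfunction vanishing on $\Gamma\setminus\Gamma_i$, contrary to Lemma 2.3 (a). So both forms are coercive for $\lambda$ slightly above $\sigma$, and the model is always solvable.

On the other hand, the law $p=a(x,y)$ is the model $m-\delta$ with tolerance zero. For this model $\mu_\pm\equiv\lambda>\sigma$, and Lemma 2.6 yields two states. ☐

### 3.3. A Quadratic Objective and the Fixed Point Approximations

Let $\Omega$ be the unit disc and let $m$ be given by (1.5). We take

$$d=0,\qquad u_b=-u_a=\tfrac14,\qquad\delta=\tfrac9{10},\qquad\varepsilon=\tfrac1{10},\qquad p_0=2.$$

The source is $f\equiv2j$ with $j=1+\tau/10$ and $\tau>0$. The objective is

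$$\tfrac12\|y\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Gamma)}.$$

The nominal law $m(\xi)(\xi-v)$ is strictly increasing in $\xi$ for $|v|\le\frac14$. With tolerance zero this model would therefore be always solvable.

**Theorem 3.6.** *There is a constant $C$ such that the following holds in this example whenever $C/\tau\le\alpha\le1/(C\tau^2)$.*

*(a) Problem (1.1) has no solution.*

*(b) The problems with $P^{(k)}_{\rm ad}$ from (1.4) in place of $P_{\rm ad}$ have the same unique solution $u_0$ for all $k\ge0$. Its true worst-case cost satisfies $\varphi(u_0)\ge20\inf\varphi$.*

*Proof.* The hypothesis implies $\tau\le C^{-2}$ and $\alpha\ge C^3$. We assume $\tau\le\frac18$. All constants below are independent of $\tau$ and $\alpha$.

*Step 1: The approximate problems.* For constant $u$ and $p$,

$$S(u,p)=u+j/p+\tfrac j2(1-|x|^2).$$

Let $P_0=\{p:|p-2|\le\frac9{10}\}$. Comparison with these explicit solutions shows that all possible states are positive, and that $0<S(u,p)\le2$ for $u\in U_{\rm ad}$ and $p\in P_0$. Hence $P_0\subset P_{\rm ad}(u)$. Moreover, $p_k=2$ and $P^{(k)}_{\rm ad}(u)=P_0$ for all $k$. Put

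$$\Phi_0(u)=\sup_{p\in P_0}\tfrac12\|S(u,p)\|^2\le2\pi,\qquad\Phi(u)=\tfrac12\|\overline y(u,f)\|^2,$$

so that $\varphi=\Phi+\frac\alpha2\|\cdot\|^2$. The function $\Phi_0$ is convex. By the energy estimate for (1.2), it is Lipschitz on $U_{\rm ad}$, say with constant $L_0$. Thus $\varphi_0=\Phi_0+\frac\alpha2\|\cdot\|^2$ has exactly one local minimizer $u_0$, which is global. Comparing $u_0$ with $(1-\theta)u_0$ as $\theta\downarrow0$ gives $\|u_0\|\le L_0/\alpha$.

*Step 2: A gap.* Call $u$ *cold* if $\overline y(u,f)<4$ on $\Gamma$. By Lemma 2.4 (b), the cold controls form an open subset of $U_{\rm ad}$. On this set $P_{\rm ad}(u)=P_0$, and hence $\varphi=\varphi_0$.

If $u$ is not cold and $p\in P_0$, then $\overline y(u,f)-S(u,p)$ is nonnegative and is at least $2$ at some boundary point. These differences are equicontinuous by (L2), so their $L^2(\Omega)$ norms are bounded away from zero. Since $S(u,p)>0$, there is $\gamma>0$ with $\Phi\ge\Phi_0+\gamma$ at all controls which are not cold. For such controls,

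$$\varphi(u)\ge\Phi_0(0)+\gamma-L_0^2/(2\alpha). \tag{3.1}$$

*Step 3: The control $u\equiv-2\tau$ is cold.* Its greatest state is rotationally invariant. The constant boundary value $\xi$ of this state satisfies $a(\xi)(\xi+2\tau)=j$. For $\xi\ge10$ the left hand side is at least $1+\tau/5>j$. On $[4,10]$ it is concave and exceeds $j$ at both end points. Hence $\xi<4$, and

$$\varphi(-2\tau)=\Phi_0(-2\tau)+4\pi\alpha\tau^2\le\Phi_0(0)+2\sqrt{2\pi}\,L_0\tau+4\pi/C. \tag{3.2}$$

In particular, $\inf\varphi\le2\pi+4\pi/C\le\frac52\pi$ for $C\ge8$.

*Step 4: The control $u_0$ is not cold.* By (L1) with $N=2$ and $q=4$,

$$\|S(u_0,\tfrac1{10})-S(0,\tfrac1{10})\|_\infty\le C_0\|u_0\|_{L^2(\Gamma)}\le C_0L_0/\alpha\le\tau,$$

provided that $C\ge C_0L_0$. Since $S(0,\frac1{10})\ge10+\tau$, we obtain $S(u_0,\frac1{10})\ge10$. So $p\equiv\frac1{10}$ belongs to $P_{\rm ad}(u_0)$, and $\varphi(u_0)\ge50\pi$. This proves (b).

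For large $C$, inequalities (3.1) and (3.2) show that any minimizer of $\varphi$ is cold. It is then a local minimizer of $\varphi_0$ and thus equals $u_0$. This contradicts Step 4 and proves (a). ☐
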